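# A Memory Threshold for Accelerating Temporal Difference Learning with Sparse Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse features are often credited with making adaptive temporal difference (TD) learning fast. We show that their worst-case benefit depends on how much the learner can remember. Consider on-policy evaluation from independent transitions with $d$ linear features, at most $k$ of which are active in any state. Let $\kappa$ be the feature condition number and $H=1/(1-\gamma)$ the horizon. Assume that the statistical leverage is $O(d)$ and that the TD errors at the solution are small relative to the target accuracy $\epsilon$.

With $\tilde O(kd)$ bits of memory, a preconditioned TD method needs only $\tilde O(d)$ transitions. Conversely, let $\Lambda=\sqrt\kappa H\ln(k)/\epsilon$, with $\sqrt\kappa H$ and $1/\epsilon$ above absolute constants, and let $k\ge\Lambda^{100}$ be an even divisor of $d$. Then every learner with at most $kd/\Lambda^{100}$ bits needs $\Omega(d\sqrt\kappa H\ln\frac1\epsilon)$ transitions. A method that ignores sparsity attains this count, up to logarithms, with $\tilde O(d)$ bits. In this regime, sparsity therefore starts to help when the memory reaches about $kd$ bits. On a single rapidly mixing trajectory with large $\kappa$, the same threshold separates $\tilde O(d)$ from $\Omega(d\sqrt\kappa\ln\frac1\epsilon)$ transitions.

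**Index Terms:** Temporal Difference, Linear Function Approximation, Sparse Features, Adaptive Step Size, Memory–Sample Tradeoff

## 1 Introduction

Policy evaluation estimates the long-run reward of a fixed policy from observed transitions. With $d$ linear features there are two classical approaches. TD learning [1], [2] stores $d$ numbers, but slows down when the features are correlated or the horizon is long. Least-squares TD (LSTD) [3] uses its data more efficiently, but stores a $d\times d$ matrix. Adaptive step sizes and momentum aim to recover some of that efficiency at the cost of a few more numbers per feature.

Sun, Shen, Chen and Li [4] gave a finite-time analysis of such a method, AdaTD. Their general bound does not improve on that of TD, which they attribute to technical reasons. They obtain a faster rate when the accumulated squared semi-gradients grow sublinearly, and they motivate this hypothesis by sparse features such as state aggregation and tile coding. This leaves a basic question. *Does sparsity by itself let a small learner beat the rates available for dense features, and how large must that learner be?*

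We answer this question for low-noise problems with bounded leverage. A learner with about $k$ numbers per feature can remove all polynomial dependence on the condition number and the horizon. When $k$ is large, a learner with substantially less memory gains at most logarithmic factors from sparsity in the worst case, whatever its update rule.

### 1.1 Related works

**Temporal difference learning.** Finite-time bounds for linear TD appear in [5]. Li, Lan and Pananjady [6] prove an $\Omega(H\ln\frac1\epsilon)$ iteration bound for methods that stay in the span of past temporal differences, and nearly match it for well-conditioned features. Incremental LSTD [7] uses sparsity to save time, but still accumulates the LSTD matrix. That matrix can have order $d^2$ nonzero entries even for $k=1$.

Our algorithm combines residual gradients [8], the primal–dual method GTD2 [9], [10], and preconditioners built from sampled rows [11]. Our linear-memory upper bound combines fitted value iteration with Nesterov's method. The corresponding acceleration for regression is due to Jain et al. [12].

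**Learning with bounded memory.** Raz [13] proved a quadratic memory barrier for learning parities. Sharan, Sidford and Valiant [14] proved a tradeoff in the accuracy for isotropic regression, recently sharpened to $\Omega(d\ln\frac1\epsilon)$ samples [15]. They also conjectured a polynomial dependence on the condition number. Our lower bound with $k=d$ and $\gamma=0$ is of that type, but their formulation asks for exact labels and $\Omega(d^2)$ bits, which we do not address. Related query lower bounds are known for convex optimization with bounded memory [16], [17] and for linear systems [18]. We know of no earlier result that locates the memory threshold as a function of feature sparsity.

### 1.2 Comparison with existing analysis

Span arguments such as that of [6] do not cover coordinate-wise step sizes or sketches. A dense lower bound embedded in $k$ coordinates only reaches $k^2$ bits, which can be far less than $d$.

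To reach $kd$ bits, we prove a lower bound in terms of conditional information cost and apply the direct-sum method of [19]. The main step is to reveal a few extra directions after each batch, so that the gradient of the log-posterior becomes small in operator norm. Revealing information to restore regularity is an idea from lifting theorems [20], and bounding a score by mutual information follows [21]. The multilevel construction in Lemma 1, which controls the information leaked by the revealed directions themselves, appears to be new.

### 1.3 Our contributions

**c1)** For independent transitions with leverage $\ell$, we give a one-pass method that stores $\tilde O(k\ell)$ numbers. Its squared projected Bellman error is $O(\ell\nu^2/K)$ after $K$ transitions, plus an exponentially decaying term, where $\nu^2$ is the TD noise level. Neither $\kappa$ nor $H$ enters this bound except through $\ell$ (Theorem 1).

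**c2)** In the regime described in the abstract, we prove that the sample complexity is $\tilde\Theta(d\sqrt\kappa H)$ for all memory sizes from $\tilde O(d)$ to $kd/\Lambda^{100}$ bits. It drops to $\tilde O(d)$ at $\tilde O(kd)$ bits (Theorems 2 and 3).

**c3)** We prove a corresponding separation, by a factor $\sqrt\kappa$ up to logarithms, on a single rapidly mixing trajectory (Theorem 4).

## 2 Preliminaries

**Notation:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $|x|_P^2=x^\top Px$. The orthogonal projection onto $\mathcal W$ is $\Pi_{\mathcal W}$, and $\Pi_{\mathcal W}^\perp=I-\Pi_{\mathcal W}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_0$ is a sufficiently large absolute constant. Tildes hide logarithmic factors. Mutual information is measured in nats.

### 2.1 Markov reward process

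A fixed policy induces a Markov chain on a general state space, with a stationary distribution $\pi$ and a discount $\gamma\in[0,1)$. Draw $s\sim\pi$ and a successor $s'$. A *transition* is the triple $(\phi,r,\phi')$, where $\phi=\phi(s)$ and $\phi'=\phi(s')$ lie in $\mathbb R^d$ and $r=r(s,s')$. All three are square integrable. Until Section 4, transitions are independent and irreducibility is not required. Put

$$\psi=\phi-\gamma\phi',\qquad \delta(\theta)=r-\langle\psi,\theta\rangle,\qquad g(\theta)=\mathbb E[\phi\,\delta(\theta)],$$

$$\Sigma=\mathbb E\phi\phi^\top,\qquad \Psi=\mathbb E\psi\psi^\top,\qquad A=\mathbb E\phi\psi^\top .$$

We assume $\Sigma\succ0$. Since $\phi$ and $\phi'$ have the same law, every $e\in\mathbb R^d$ satisfies

$$e^\top Ae\ge |e|_\Sigma^2/H,\qquad |e|_\Sigma/H\le|e|_\Psi\le2|e|_\Sigma,\qquad |e|_\Psi^2\le2e^\top Ae.\tag{1}$$

Thus $g$ has a unique zero $\theta^*$, the TD fixed point. The projected Bellman error $|g(\theta)|_{\Sigma^{-1}}$ controls the distance to it:

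$$|\theta-\theta^*|_\Sigma\le H|g(\theta)|_{\Sigma^{-1}}.\tag{2}$$

The noise level is $\nu^2=\mathbb E\,\delta(\theta^*)^2$.

**Assumption 1.** Every feature vector has at most $k$ nonzero entries.

**Assumption 2.** Let $\chi=|\phi|_{\Sigma^{-1}}^2+|\psi|_{\Psi^{-1}}^2$. Every real affine function $\zeta$ of $(\phi,r,\phi')$ satisfies $\mathbb E[\zeta^2e^{\chi/\ell}]\le3\,\mathbb E\zeta^2$.

We call $\ell$ the *leverage*. Assumption 2 holds whenever $\chi\le\ell$ almost surely, and it is invariant under invertible linear changes of the features. It says that no direction is seen only in very rare transitions. Since $e^x\ge1+x$, it implies

$$\mathbb E[\chi\zeta^2]\le2\ell\,\mathbb E\zeta^2.\tag{3}$$

Taking $\zeta=1$ gives $\ell\ge d$.

### 2.2 Learners with bounded memory

An *$M$-bit learner* reads transitions once, in order, and keeps a state in $\{0,1\}^M$ between them. Its updates and its output may be arbitrary measurable functions. They may depend on the time index and on randomness independent of the data.

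Let $\mathfrak C=\mathfrak C(d,k,\kappa,\gamma,\epsilon)$ be the class of problems that satisfy Assumptions 1 and 2 with $\ell=24d$, together with

$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad|\theta^*|\le1,\qquad\nu^2\le\frac{\epsilon}{2\kappa H^2}.$$

The last condition isolates the regime in which computation, rather than noise, limits the learner. Throughout, $0<\epsilon\le10^{-3}$.

Let $K^*(M)$ be the least number of independent transitions from which some $M$-bit learner achieves $\mathbb E|\hat\theta-\theta^*|^2\le\epsilon$ on every problem in $\mathfrak C$.

## 3 Temporal Difference Learning with Sparse Features

### 3.1 Algorithm development

The matrices $\Sigma$ and $\Psi$ can be dense even when the features are sparse. Each is, however, approximated by the Gram matrix of $\tilde O(\ell)$ sparse vectors, which are cheap to store.

We use these two approximations as preconditioners. A residual-gradient phase first brings the error in the $\Psi$-norm down to the noise level. Its limit is biased, and a primal–dual phase then corrects the bias.

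**Algorithm 1 (Sparse preconditioned TD).** The parameters are $K$, $\ell$ and $p\in(0,1)$. Set $B=\lceil C_0\ell\ln^2(2\ell/p)\rceil$, $T=\lfloor(K-B)/2\rfloor$ and $\eta=1/(4\ell)$. Each update reads a new transition.

1. Store $B$ transitions. They implicitly represent $P=B^{-1}\sum\phi\phi^\top$ and $Q=B^{-1}\sum\psi\psi^\top$. If either matrix is singular, output $0$.
2. Starting from $\theta=0$, make $T$ updates $\theta\leftarrow\theta+\eta Q^{-1}\psi\,\delta(\theta)$. Call the result $\theta_0$.
3. Set $v_0=0$. For $t=0,\dots,T-1$, update

$$\theta_{t+1}=\theta_t+\eta Q^{-1}\psi\langle\phi,v_t\rangle,\qquad v_{t+1}=v_t+T^{-1}P^{-1}\phi\big(\delta(\theta_t)-\langle\phi,v_t\rangle\big).$$

4. Output $\hat\theta=T^{-1}\sum_{t<T}\theta_t$.

The algorithm stores $O(kB)$ numbers. Each update solves linear systems in $P$ and $Q$, so it takes more time than a TD step. Our claims concern memory and samples only.

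### 3.2 Finite-time analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, the transitions are independent, and $K\ge3B$. With probability at least $1-p$ over the stored transitions, and conditionally on them,*

$$\mathbb E|g(\hat\theta)|_{\Sigma^{-1}}^2\le\frac{C\ell}{K}\Big(\nu^2+e^{-cK/\ell}|\theta^*|_\Sigma^2\Big).$$

This theorem allows any noise level. For $\ell=O(d)$, the order $d\nu^2/K$ cannot be improved in general, since state aggregation with $\gamma=0$ is the problem of estimating $d$ means.

### 3.3 The memory threshold

Write

$$\Upsilon=d\kappa H/\epsilon,\qquad\Lambda=\sqrt\kappa H\ln(k)/\epsilon.$$

**Theorem 2.** *(a) If $M\ge Ckd\ln^3\Upsilon$, then $K^*(M)\le Cd\ln^2\Upsilon$.*

*(b) If $M\ge Cd\ln\Upsilon$, then*

$$K^*(M)\le Cd\min\Big\{\sqrt\kappa H\ln^3\frac{\kappa H}\epsilon,\ \kappa H\ln\frac1\epsilon\Big\}.$$

**Theorem 3.** *Let $k$ be an even divisor of $d$. Suppose $\sqrt\kappa H\ge C_0$, $k\ge\Lambda^{100}$ and $M\le kd/\Lambda^{100}$. Then*

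$$K^*(M)\ge c\,d\sqrt\kappa H\ln\frac1\epsilon.$$

The exponent $100$ has not been optimized. The condition $k\ge\Lambda^{100}$ does not involve $d$, so the sparsity may stay constant while $d\to\infty$.

To see the threshold, let $k\to\infty$ with $\kappa H/\epsilon$ and $\ln d$ both $k^{o(1)}$, keeping $\sqrt\kappa H\ge C_0$ and $k$ an even divisor of $d$. For every fixed $a\in(0,1)$,

$$K^*(dk^{1-a})=\tilde\Theta(d\sqrt\kappa H),\qquad K^*(dk^{1+a})=\tilde O(d).$$

The second bound in Theorem 2(b) is attained by plain TD(0). For bounded $\kappa$, TD(0) is therefore optimal up to a constant factor among all learners covered by Theorem 3.

**Sketch of the proofs.** The hard problem splits the features into $d/k$ groups. Each group hides a random unitary matrix $U$, and its part of $\theta^*$ is essentially a multiple of $(I-zU)^{-1}w$, where $1-z\asymp1/(\sqrt\kappa H)$. The argument has three parts.

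**A)** A small memory carries little information about the samples of a typical group.

**B)** Once $U$ is revealed on a small subspace, its posterior is then close to uniform on the remaining directions.

**C)** Under such a posterior, another $ck$ samples from the group remove only an $O(1-z)$ fraction of the unexplained variance.

## 4 Extension to Markovian Sampling

Now let the learner read consecutive transitions of one stationary trajectory. Define $K^*_{\rm traj}(M)$ as before, over the problems in $\mathfrak C$ whose $t$-step law from every state is within $2^{-t}$ of $\pi$ in total variation.

**Theorem 4.** *(a) If $M\ge Ckd\ln^3\Upsilon$, then $K^*_{\rm traj}(M)\le Cd\ln^3\Upsilon$.*

*(b) Under the hypotheses of Theorem 3, and if $\sqrt\kappa\ge C_0$, then $K^*_{\rm traj}(M)\ge c\,d\sqrt\kappa\ln\frac1\epsilon$.*

Part (b) applies to AdaTD(0), AdaTD($\lambda$) and their coordinate-wise variants whenever they use at most $k/\Lambda^{100}$ bits per feature. It is consistent with the conditional acceleration in [4], and shows that sparsity alone cannot free such methods from the condition number. We do not claim the additional factor $H$ on trajectories.

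## 5 Proofs

### 5.1 Proofs for the upper bounds

#### 5.1.1 Proof of Theorem 1

*Preconditioners.* Let $t_0=\ell\ln(6B/p)$. Assumption 2 gives

$$\mathbb E[\zeta^2\mathbf 1_{\chi>t_0}]\le\frac p{2B}\mathbb E\zeta^2.$$

With $\zeta=1$, all stored transitions have $\chi\le t_0$, except with probability $p/2$. With $\zeta$ linear in $\phi$, the matrix $\Sigma^{-1/2}\phi\phi^\top\Sigma^{-1/2}\mathbf 1_{\chi\le t_0}$ has mean between $(1-\frac p{2B})I$ and $I$. Its norm is at most $t_0$.

By the matrix Chernoff bound [22], the average of $B$ independent copies has spectrum in $[2/3,3/2]$, except with probability $2de^{-cB/t_0}\le p/4$. The same holds for $\psi$. So with probability at least $1-p$, and with room to spare,

$$\Sigma/2\preceq P\preceq2\Sigma,\qquad\Psi/2\preceq Q\preceq2\Psi.\tag{4}$$

Condition on such stored transitions, and write $e=\theta-\theta^*$.

*Step 2 of the algorithm.* We have

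$$2\langle\psi,e\rangle\delta(\theta)=\delta(\theta^*)^2-\delta(\theta)^2-\langle\psi,e\rangle^2.$$

By (3) and (4), $\eta\,\mathbb E[|\psi|_{Q^{-1}}^2\delta(\theta)^2]\le\mathbb E\delta(\theta)^2$. One update therefore gives

$$\mathbb E|e_{\rm new}|_Q^2\le|e|_Q^2-\eta|e|_\Psi^2+\eta\nu^2\le(1-\eta/2)|e|_Q^2+\eta\nu^2.$$

Hence $\mathbb E|e_0|_Q^2\le8\bar\nu^2$, where $\bar\nu^2=\nu^2+e^{-T/(8\ell)}|\theta^*|_\Sigma^2$.

*Step 3 of the algorithm.* Let $E_t=|e_t|_Q^2/\eta+T|v_t|_P^2$. In $E_{t+1}-E_t$ the terms $\pm2\langle\psi,e_t\rangle\langle\phi,v_t\rangle$ cancel, and $\langle\phi,v_t\rangle\delta(\theta^*)$ has conditional mean zero. By (3), (4) and $T\ge12\ell$,

$$\begin{aligned}\mathbb E[E_{t+1}-E_t\mid\text{past}]&\le-2|v_t|_\Sigma^2+4\ell\eta|v_t|_\Sigma^2+\frac{12\ell}T\big(\nu^2+|e_t|_\Psi^2+|v_t|_\Sigma^2\big)\\&\le\frac{12\ell\nu^2+6E_t}T.\end{aligned}$$

Thus $\mathbb EE_t\le C\ell\bar\nu^2$ for $t\le T$. In particular,

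$$\mathbb E|e_t|_\Psi^2\le C\bar\nu^2,\qquad\mathbb E|v_t|_\Sigma^2\le C\ell\bar\nu^2/T.\tag{5}$$

Summing the updates of $v_t$ and using that $g$ is affine,

$$g(\hat\theta)=Pv_T+\frac1T\sum_{t<T}\Sigma v_t-\frac1T\sum_{t<T}\xi_t,$$

where $\xi_t$ is $\phi(\delta(\theta_t)-\langle\phi,v_t\rangle)$ minus its conditional mean. The $\xi_t$ are martingale differences, and $\mathbb E|\xi_t|_{\Sigma^{-1}}^2\le C\ell\bar\nu^2$ by (3) and (5). Each of the three terms therefore has mean squared $\Sigma^{-1}$-norm at most $C\ell\bar\nu^2/T$. ∎

#### 5.1.2 Proof of Theorem 2

We first reach error $3\epsilon/4$ in exact arithmetic. All outputs are projected onto the unit ball.

*Part (a).* Apply Theorem 1 with $p=\epsilon/16$ and $K=Cd\ln^2\Upsilon$. By (2), $|\hat\theta-\theta^*|^2\le\kappa H^2|g(\hat\theta)|_{\Sigma^{-1}}^2$, which has mean at most $\epsilon/2$ on the good event. The bad event contributes at most $4p$.

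*Part (b), second bound.* Run $\theta\leftarrow\theta+\eta\phi\,\delta(\theta)$ from $0$ with $\eta=1/(8\ell)$. Since $|\phi|^2\le\chi$, (1) and (3) give

$$\mathbb E|e_{\rm new}|^2\le|e|^2-\eta\,e^\top Ae+\eta\nu^2/2.$$

The error after $K$ steps is at most $e^{-K/(8\ell\kappa H)}+\kappa H\nu^2/2$, as required.

*Part (b), first bound.* The method works in rounds. A round starts at $\theta$ and freezes the target $y=r+\gamma\langle\phi',\theta\rangle$. Put $\mu=1/(2\kappa)$ and $\beta=\frac{1-\sqrt\mu}{1+\sqrt\mu}\ge\frac16$. From $a_0=b_0=\theta$, iterate

$$a_{t+1}=b_t+\frac1{B'}\sum\phi\big(y-\langle\phi,b_t\rangle\big),\qquad b_{t+1}=a_{t+1}+\beta(a_{t+1}-a_t),$$

using $B'=\lceil C\ell\ln(eT')\rceil$ new transitions per iteration. The round returns $b_{T'}$.

Let $\theta^+=\Sigma^{-1}\mathbb E[\phi y]$, $e=\theta-\theta^*$ and $e^+=\theta^+-\theta^*$. The variable $\langle\phi,e^+\rangle$ is the $L^2$ projection of $\gamma\langle\phi',e\rangle$ onto the span of the features. Hence $|e^+|_\Sigma\le\gamma|e|_\Sigma$ and

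$$v:=\mathbb E(y-\langle\phi,\theta^+\rangle)^2\le2\nu^2+2\big(\gamma^2|e|_\Sigma^2-|e^+|_\Sigma^2\big).\tag{6}$$

Let $x_t=b_t-\theta^+$ and $f_t=\mathbb E|x_t|_\Sigma^2$. The minibatch average equals $-\Sigma x_t+\xi_t$, where the $\xi_t$ are martingale differences. By (3), $\mathbb E|\xi_t|_{\Sigma^{-1}}^2\le2\ell(v+f_t)/B'$.

For an eigenvalue $\lambda$ of $\Sigma$, define $c_{-1}=0$, $c_0=1$ and $c_{j+1}=(1-\lambda)h_j$, where $h_j=(1+\beta)c_j-\beta c_{j-1}$. In the corresponding eigenspace,

$$x_t=(c_t-\beta c_{t-1})x_0+\sum_{j<t}h_j\xi_{t-1-j}.$$

For $\lambda<1$, the characteristic roots are $\sqrt{\beta(1-\lambda)}\,e^{\pm i\vartheta}$, with $\sin^2\vartheta=\frac{\lambda-\mu}{1-\mu}\ge\lambda/2$. Thus $c_j^2\le2\beta^j(1-\lambda)^j/\lambda$, which also holds for $\lambda=1$. It follows that

$$(c_t-\beta c_{t-1})^2\le8\kappa\beta^t,\qquad\lambda^2h_j^2\le\frac{24\beta^j}{j+1},$$

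and therefore

$$f_t\le8\kappa\beta^tf_0+\frac{48\ell}{B'}\sum_{j<t}\frac{\beta^j(v+f_{t-1-j})}{j+1}.$$

Our choice of $B'$ makes $\frac{48\ell}{B'}\sum_{j<T'}\frac1{j+1}\le\beta/8$. Induction then gives $f_t\le16\kappa\beta^tf_0+v/4$.

Choose $T'=O(\sqrt\kappa\ln(2\kappa H))$ so that $8\kappa\beta^{T'}\le\tau^2$, where $\tau=1/(24H)$. Since $f_0\le4|e|_\Sigma^2$, we have $|\mathbb Ex_{T'}|_\Sigma\le2\tau|e|_\Sigma$. With (6),

$$\mathbb E|b_{T'}-\theta^*|_\Sigma^2\le|e^+|_\Sigma^2+(4\tau+8\tau^2)|e|_\Sigma^2+\frac v4\le\Big(1-\frac1{2H}\Big)|e|_\Sigma^2+\frac{\nu^2}2.$$

After $\lceil2H\ln(4\kappa/\epsilon)\rceil$ rounds from $0$, the squared Euclidean error has mean at most $\epsilon/4+\kappa H\nu^2\le3\epsilon/4$. Multiplying the number of rounds by $B'T'$ gives the claim.

*Finite precision.* Use a grid of mesh $\Upsilon^{-C}$ and range $\Upsilon^C$, so each number takes $O(\ln\Upsilon)$ bits. On the good event, the stored features have entries at most $2\sqrt{t_0}$, and rounding them preserves (4).

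Round iterates and running sums at random, without bias. In the momentum method, store $a_t,a_{t-1}$ and compute $b_t$ from them. The rounding errors are martingale differences. They add an arbitrarily small inverse power of $\Upsilon$ to each mean-square recursion above.

All second moments are polynomial in $\Upsilon$. By Markov's inequality and a union bound, a number overflows with probability at most $\epsilon/32$, in which case we output $0$. For large $C$, the total additional error is at most $\epsilon/4$. ∎

### 5.2 Proofs for the lower bound

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that $\langle a,b\rangle=\operatorname{Re}a^*b$, and do the same for matrices. A standard Gaussian has independent $N(0,1)$ real and imaginary parts. Subspaces are complex.

Until Section 5.2.3, let $\Lambda\ge C_0$, $n$ and $z\in(0,1)$ be any parameters with

$$\Lambda^{40}\le n\le e^\Lambda,\qquad\frac1{1-z}\le\Lambda,\qquad L:=\frac1{1-z^2}\ge256.$$

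Set $\sigma=\Lambda^{-2}$, $\alpha=\sqrt{1-\sigma^2}$ and $m=\lfloor n\Lambda^{-30}\rfloor$. Fix a unit vector $w$, draw $U$ from the Haar measure on $SU(n)$, and let

$$u=(I-zU)^{-1}w,\qquad\operatorname{mmse}(\mathcal G)=\mathbb E\big|u-\mathbb E[u\mid\mathcal G]\big|^2.$$

A *pair* is $(x,y)$ with $y=\alpha Ux+\sigma\xi$, where $x,\xi$ are fresh standard Gaussians. A *batch* consists of $m$ pairs, written as the columns of $n\times m$ matrices $(X_t,Y_t)$.

**Proposition 1.** *Let $Z_0$ be constant. For $t\le T$, let $Z_t$ take finitely many values and be generated from $(Z_{t-1},X_t,Y_t)$ and fresh randomness. Suppose $mT\le n\Lambda$ and*

$$\mathrm{IC}:=\sum_{t\le T}I(Z_t;Y_t\mid Z_{t-1},X_t,U)\le m^2.$$

*Then*

$$\operatorname{mmse}(Z_T)\ge L\exp\Big(-\frac{C(1+mT/n)}L\Big)-\frac C\Lambda.$$

#### 5.2.1 Technical Lemmas

The four lemmas below are proved in Section 7.

**Lemma 1.** *Let $J\ge2$ with $2^{J-1}\le m$, and fix a Markov kernel from $\mathbb C^{n\times m}$ to a finite set. For a matrix $S$, let $Z$ be the output of the kernel at $Y=S+\sigma\Xi$, with $\Xi$ standard Gaussian.*

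*One can extend $Z$ to a finite-valued message $\mathsf A$ that determines a subspace $\mathcal N\subset\mathbb C^m$ of dimension at most $2^J$, with the following properties. Each probability $p(a\mid S)$ is either identically zero or smooth and positive in $S$. The score $G=\nabla_S\ln p(\mathsf A\mid S)$ satisfies $G\Pi_{\mathcal N}^\perp=G'+G''$, where $G',G''$ are functions of $(S,\mathsf A)$ and, for every fixed $S$,*

$$\mathbb E\|G'\|^2\le\frac{16J}{2^J\sigma^2}I(Z;Y),\qquad\big(\mathbb E\|G''\|^{2m}\big)^{1/m}\le\frac{49J^3m\ln(9m)}{\sigma^2}.$$

**Lemma 2.** *Split fixed $n\times m$ matrices $G_1,\dots,G_T$ into runs of length $b$, where $mT/b<n$. Independently select one uniform index from each run. Let $\mathcal O$ be the sum of the ranges of the selected matrices. Then*

$$\mathbb E\big\|\Pi_{\mathcal O}^\perp[G_1,\dots,G_T]\big\|^2\le4b\ln n\,\max_t\|G_t\|^2.$$

For a subspace $\mathcal W$, write $U_{\mathcal W}=U\Pi_{\mathcal W}$. The matrices in $SU(n)$ that agree with $U$ on $\mathcal W$ form the *fibre* $U\cdot SU(\mathcal W^\perp)$. Let $\lambda$ be its uniform measure. For $D\in\mathfrak{su}(\mathcal W^\perp)$, put $\partial_Df(U)=\frac d{dt}f(Ue^{tD})|_{t=0}$.

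We call a $\sigma$-field and a random subspace $(\mathcal G,\mathcal W)$ *regular* if three conditions hold:

- $\mathcal W$ and $U_{\mathcal W}$ are $\mathcal G$-measurable, and $\dim\mathcal W\le n/2$.
- Given $\mathcal G$, the matrix $U$ has a smooth positive density $p$ with respect to $\lambda$.
- The gradient $\Gamma\in\mathfrak{su}(\mathcal W^\perp)$, defined by $\partial_D\ln p=\langle\Gamma,D\rangle$, satisfies $\mathbb E\|\Gamma(U)\|\le C_1n\Lambda^{-8}$.

Here $C_1$ is the absolute constant obtained in (8) below.

**Lemma 3.** *Let $(\mathcal G,\mathcal W)$ be regular. Let $f$ be a smooth map from the fibre to a Euclidean space, chosen $\mathcal G$-measurably, with $|\partial_Df|\le a\|D\|$ everywhere. Then*

$$\mathbb E\big|\mathbb E[f(U)\mid\mathcal G]-\lambda(f)\big|\le Ca\Lambda^{-7}.$$

**Lemma 4.** *Let $(\mathcal G,\mathcal W)$ and $(\mathcal G',\mathcal W')$ be regular, with*

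$$U_{\mathcal W'}=U_{\mathcal W}+\Pi_{\rm o}U\Pi_{\rm i}.$$

*Here $\Pi_{\rm o}$ and $\Pi_{\rm i}$ are $\mathcal G$-measurable orthogonal projections onto subspaces of $(U\mathcal W)^\perp$ and $\mathcal W^\perp$, respectively. Put $R=(I-zU_{\mathcal W'})^{-1}$. Suppose that, with probability at least $1-e^{-n/60}$,*

$$\|R\|_F^2\le16n,\qquad\|\Pi_{\rm i}R\Pi_{\rm o}\|_F^2\le n/8.\tag{7}$$

*Then $\operatorname{mmse}(\mathcal G')\ge(1-128/L)\operatorname{mmse}(\mathcal G)-C\Lambda^{-2}$.*

#### 5.2.2 Proof of Proposition 1

*Revealed information.* Divide the batches into runs of length $b=\lceil\Lambda^4\rceil$. Divide the runs into stages, each containing between $n/400$ and $n/200$ pairs. Complete the last stage with ignored batches. This leaves $\mathrm{IC}$ unchanged and keeps $mT\le2n\Lambda$.

Choose $J$ with $m\Lambda^{-4}\le2^J\le2m\Lambda^{-4}$. Apply Lemma 1 to batch $t$, with $S=\alpha UX_t$ and the kernel determined by $(Z_{t-1},X_t)$. This gives $\mathsf A_t,\mathcal N_t,G_t,G_t',G_t''$. Independently of everything else, select one uniform batch in each run. With sums over the first $j$ stages, define

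$$\mathcal I_j=\sum_tX_t\mathcal N_t+\sum_{t\text{ selected}}\operatorname{range}X_t,\qquad\mathcal O_j=\sum_{t\text{ selected}}\operatorname{range}G_t'',\qquad\mathcal W_j=\mathcal I_j+U^*\mathcal O_j.$$

Then $\dim\mathcal I_j+\dim\mathcal O_j\le2^JT+2mT/b\le8n\Lambda^{-3}$.

Let $\mathcal F_j$ be generated by the $X_t$, the $\mathsf A_t$ and the selections in these stages, together with $U\Pi_{\mathcal I_j}$ and $\Pi_{\mathcal O_j}U$.

*Regularity.* Given the inputs, messages and selections, $U$ has density proportional to $\prod_tp_t(\mathsf A_t\mid\alpha UX_t)$ with respect to Haar measure. These data determine $\mathcal I_j$. Revealing $U\Pi_{\mathcal I_j}$ restricts the density to a fibre and determines $\mathcal O_j$. Revealing $\Pi_{\mathcal O_j}U$ restricts it further, to the fibre of $\mathcal W_j$.

Write $\Pi^\perp=\Pi_{\mathcal W_j}^\perp$. The gradient $\Gamma$ is the projection onto $\mathfrak{su}(\mathcal W_j^\perp)$ of

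$$\alpha\,\Pi^\perp U^*\sum_tG_tX_t^*\,\Pi^\perp.$$

This projection takes the skew-Hermitian part and removes the trace, so it at most doubles the operator norm. By construction, $\Pi^\perp U^*\Pi_{\mathcal O_j}=0$ and $\Pi_{\mathcal N_t}X_t^*\Pi^\perp=0$. Writing $\mathbf G',\mathbf G'',\mathbf X$ for the horizontal concatenations over $t$, we get

$$\|\Gamma\|\le2\big(\|\mathbf G'\|+\|\Pi_{\mathcal O_j}^\perp\mathbf G''\|\big)\|\mathbf X\|.$$

Each of $J$, $\ln n$ and $\ln(9m)$ is at most $C\Lambda$, and $T^{1/m}\le2$. Lemma 1 and $\mathrm{IC}\le m^2$ therefore give

$$\mathbb E\|\mathbf G'\|^2\le\sum_t\mathbb E\|G_t'\|^2\le Cm\Lambda^9,\qquad\mathbb E\max_t\|G_t''\|^2\le\Big(\sum_t\mathbb E\|G''_t\|^{2m}\Big)^{1/m}\le Cm\Lambda^8.$$

The selections are independent of all the $G_t''$, so Lemma 2 gives $\mathbb E\|\Pi_{\mathcal O_j}^\perp\mathbf G''\|^2\le Cm\Lambda^{13}$. The standard bound for Gaussian matrices gives $\mathbb E\|\mathbf X\|^2\le C(n+mT)\le Cn\Lambda$. By Cauchy–Schwarz,

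$$\mathbb E\|\Gamma\|\le C\sqrt{mn\Lambda^{14}}\le C_1n\Lambda^{-8}.\tag{8}$$

Thus $(\mathcal F_j,\mathcal W_j)$ is regular. The same estimate holds if this density is restricted to the fibre of a larger subspace.

*One stage.* Let $\mathcal X$ be the span of the inputs in stage $j+1$. We enlarge $\mathcal F_j$ in two steps.

First, reveal the inputs, noises, kernel randomness and selections of the new stage, which are independent of $(U,\mathcal F_j)$. Then reveal $U\Pi_{\mathcal X}$. This gives a regular pair $(\mathcal G^1,\mathcal W^1)$ with $\mathcal W^1=\mathcal W_j+\mathcal X$. The step has the form required by Lemma 4, with

$$\Pi_{\rm o}=\Pi_{U\mathcal W_j}^\perp,\qquad\Pi_{\rm i}=\Pi_{\mathcal W^1}-\Pi_{\mathcal W_j}.$$

The new messages, $U\Pi_{\mathcal I_{j+1}}$ and $\mathcal O_{j+1}$ are now known.

Second, reveal $\Pi_{\mathcal O_{j+1}}U$. This gives a regular pair $(\mathcal G^2,\mathcal W^2)$ with $\mathcal W^2=\mathcal W^1+U^*\mathcal O_{j+1}$ and $\mathcal G^2\supset\mathcal F_{j+1}$. Here

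$$\Pi_{\rm o}=\Pi_{U\mathcal W^1+\mathcal O_{j+1}}-\Pi_{U\mathcal W^1},\qquad\Pi_{\rm i}=\Pi_{\mathcal W^1}^\perp.$$

It remains to check (7). The subspace $\mathcal X$ is independent of $U$. For fixed unit vectors $a,a'$, the spherical cap bound gives $\mathbb P(\langle a,Ua'\rangle>1/4)\le e^{-n/16}$. A union bound over pairs from a $1/4$-net of the unit sphere of $\mathcal X$ gives

$$\mathbb P\big(\|\Pi_{\mathcal X}U\Pi_{\mathcal X}\|>1/2\big)\le9^{4n/200}e^{-n/16}\le e^{-n/60}.$$

Outside this event, the Neumann series shows that $R_0=(I-zU_{\mathcal X})^{-1}$ has norm at most $3$. In either step, $U_{\mathcal W'}-U_{\mathcal X}$ is a partial isometry of rank at most $8n\Lambda^{-3}$. The resolvent identity and $\|R\|\le\Lambda$ then give $\|R-R_0\|_F\le9\sqrt{n/\Lambda}$. Also, one of $\Pi_{\rm i},\Pi_{\rm o}$ has rank at most $n/200$. Hence

$$\|R\|_F\le3\sqrt n+9\sqrt{n/\Lambda},\qquad\|\Pi_{\rm i}R\Pi_{\rm o}\|_F\le3\sqrt{n/200}+9\sqrt{n/\Lambda},$$

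which implies (7). Applying Lemma 4 twice,

$$\operatorname{mmse}(\mathcal F_{j+1})\ge\operatorname{mmse}(\mathcal G^2)\ge(1-128/L)^2\operatorname{mmse}(\mathcal F_j)-C\Lambda^{-2}.$$

Equation (13) in Section 7, with $\mathcal W=0$, gives $\operatorname{mmse}(\mathcal F_0)\ge L-2$. There are $O(1+mT/n)=O(\Lambda)$ stages, and the last $\mathcal F_j$ determines $Z_T$. Iterating proves the proposition. ∎

#### 5.2.3 Proof of Theorem 3

*The hard problems.* Put $n=k/2$, $N=d/k$ and

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad z=\alpha\,\frac{q+\gamma}{1+\gamma q}.$$

Since $1-z/\alpha=(1-q)(1-\gamma)/(1+\gamma q)$, we have $1\le(1-z)\sqrt\kappa H\le3$. Hence $L\ge\sqrt\kappa H/6$, and the conditions of Section 5.2 hold.

Draw independent Haar matrices $U_1,\dots,U_N$, and set

$$u_i=(I-zU_i)^{-1}w,\qquad\bar u=\frac{(u_1,\dots,u_N)}{2\sqrt{NL}}.$$

To generate a transition, draw a uniform group $i$ and a pair $(x,y)$ for $U_i$. The features vanish outside group $i$, and within it

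$$\phi=\sqrt N\,\frac{y-qx}{1+q},\qquad\phi'=\sqrt N\,\frac{x-qy}{1+q},\qquad r=\frac{(1+\gamma q)\langle y,w\rangle}{2(1+q)\sqrt L}.\tag{9}$$

The features are $k$-sparse. Both $\phi$ and $\phi'$ are Gaussian given $i$, with the same covariance. Taking $(i,\phi)$ as the state therefore defines a stationary Markov chain. The reward is a function of $(\phi,\phi')$, because $y$ is a multiple of $\phi+q\phi'$. The $i$th block of $\Sigma$ is

$$\frac{(1+q^2)I-q\alpha(U_i+U_i^*)}{(1+q)^2},$$

whose spectrum lies in $[1/\kappa,1]$.

Given $i$, each of the two terms of $\chi$ is $N$ times a chi-square variable with $k$ degrees of freedom. For later use, allow any factor up to $3N$ here. With $\ell=24d$, Cauchy–Schwarz gives

$$\mathbb E[e^{2\chi/\ell}\mid i]\le(1-1/k)^{-k/2}\le2.$$

Every affine $\zeta$ is conditionally Gaussian, so $\mathbb E[\zeta^4\mid i]\le3\,\mathbb E[\zeta^2\mid i]^2$. A second use of Cauchy–Schwarz proves Assumption 2, since $\sqrt6<3$.

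We can write $x=\alpha U_i^*y+\sigma\xi'$, with $\xi'$ standard Gaussian and independent of $y$. Substitution in (9) gives

$$\delta(\bar u)=\sqrt N\,\frac{q+\gamma}{1+q}\,\sigma\langle\xi',\bar u_i\rangle,\qquad g(\bar u)=-\frac{q(q+\gamma)}{(1+q)^2}\,\sigma^2\bar u.$$

By (1), $|\theta^*-\bar u|\le\kappa H\sigma^2|\bar u|\le\sigma|\bar u|$, and then $\nu\le3\sigma|\bar u|$.

The identity $|u_i-w|=z|u_i|$ gives $|u_i|^2=L(2\langle u_i,w\rangle-1)$. By (10) and (11) in Section 7, $\langle u_i,w\rangle$ has variance at most $2\Lambda^4/n$ and mean exponentially close to $1$. Chebyshev's inequality shows that $|\bar u|^2\le3/4$, except with probability $C\Lambda^4/n$. On this event $|\theta^*|\le1$ and $\nu^2\le9\Lambda^{-4}$, so the problem lies in $\mathfrak C$.

Take a learner that succeeds on $\mathfrak C$, and project its output onto the unit ball. Since $|\bar u|\le\Lambda$ always, averaging over the $U_i$ gives

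$$\mathbb E|\hat\theta-\bar u|^2\le2\epsilon+2\sigma^2+C\Lambda^6/n\le3\epsilon.$$

Fix the learner's randomness so that this bound still holds.

*The direct sum.* We may assume $K\le d\sqrt\kappa H\ln\frac1\epsilon$. Cut the stream into $T$ epochs of $\lfloor mN/2\rfloor$ transitions, the last possibly shorter. Then

$$mT/n\le8K/d+1\le\Lambda.$$

By the Chernoff bound, a given group receives more than $m$ pairs in some epoch with probability at most $Te^{-m/6}$.

Condition on the sequence of groups. Let $\mathcal D_{i,t}$ be the pairs of group $i$ in epoch $t$, padded with unused pairs if there are fewer than $m$. Let $Z_t$ be the memory after epoch $t$. Given $Z_{t-1}$ and all the unitaries, the $\mathcal D_{i,t}$ are independent across $i$. Therefore

$$\sum_iI(Z_t;\mathcal D_{i,t}\mid Z_{t-1},U_1,\dots,U_N)\le M.$$

Now fix a group $i$ and all unitaries except $U_i$. The pairs of the other groups act as fresh randomness in each epoch. If group $i$ never exceeds $m$ pairs, the process $(Z_t)$ has the form required by Proposition 1.

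By the last display, its cost $\mathrm{IC}$, averaged over a uniform $i$ and the other unitaries, is at most

$$TM/N\le2\Lambda^{31}\cdot4n^2\Lambda^{-100}\le32m^2\Lambda^{-9}.$$

So Proposition 1 applies with probability at least $1/2$ over $i$, the group sequence and the other unitaries. All of these are independent of $U_i$. Summing the errors over the groups,

$$3\epsilon\ge\frac18\Big(\exp\Big(-\frac{C(1+K/d)}L\Big)-\frac C\Lambda\Big).$$

Since $C/\Lambda\le\epsilon$, the exponential is at most $25\epsilon\le\sqrt\epsilon$. Thus $1+K/d\ge cL\ln\frac1\epsilon$. As $L\ge\sqrt\kappa H/6$ is large, the theorem follows. ∎

### 5.3 Proof of Theorem 4

*Part (a).* Keep one transition in every $\lceil C\ln\Upsilon\rceil$. By the mixing condition, the retained transitions can be coupled with independent ones, except with probability $\epsilon/8$. Run the learner of Theorem 2(a), with constants enlarged so that its error is at most $\epsilon/2$. Its output lies in the unit ball, so coupling failure adds at most $\epsilon/2$.

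*Part (b).* Let $(f,r_0)$ be the feature vector and reward in (9) with $\gamma$ replaced by $0$, keeping the same $\Lambda$. Now $L\ge\sqrt\kappa/6$.

Build a chain with one null state and active states $(f,r_0)$. From the null state, it stays put with probability $1/2$ and otherwise moves to a fresh active state. Every active state moves to the null state. The stationary probability of being active is $1/3$, and the distance to stationarity after $t$ steps is at most $2^{-t}$.

Give an active state the feature $\sqrt3f$ and the value $V=\sqrt3r_0$. Both are zero at the null state. Set $r(s,s')=V(s)-\gamma V(s')$, using the actual discount.

Then $\Sigma$ and $\theta^*$ are those of the problem with discount $0$, while $\Psi=(1+\gamma^2)\Sigma$ and $\nu^2$ is multiplied by $1+\gamma^2$. Given the group and the type of transition, the calculation in Section 5.2.3 verifies Assumption 2, now with factor $3N$. So these problems lie in $\mathfrak C$ on the same event as before.

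The pattern of null and active states is independent of the data and can be treated as external randomness. Each transition involves at most one active state. An $M$-bit learner reading $K$ consecutive transitions can thus be simulated by an $M$-bit learner reading $K+1$ independent copies of $(f,r_0)$. The direct-sum argument gives $1+(K+1)/d\ge cL\ln\frac1\epsilon$. ∎

## 6 Conclusions

For low-noise problems with leverage $O(d)$, sparse features reduce the sample complexity from $\tilde\Theta(d\sqrt\kappa H)$ to $\tilde O(d)$ once the learner has $\tilde O(kd)$ bits. Under the hypotheses of Theorem 3, no learner with $kd/\Lambda^{100}$ bits obtains this gain, whatever step sizes or momentum it uses.

Three questions remain open. We have not determined the tradeoff inside the window between these two memory sizes. Our hard features are real-valued, and we have not proved the lower bound for binary tile codes. Finally, Algorithm 1 does not have the $O(k)$ update time of TD.

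## 7 Proofs of Technical Lemmas

### 7.1 Proof of Lemma 1

We use a standard consequence of the Donsker–Varadhan inequality. If a law has relative entropy $h$ with respect to a standard Gaussian, then its mean has squared norm at most $2h$. In particular, conditioning a standard Gaussian on an event of probability $p$ gives a mean of squared norm at most $2\ln(1/p)$.

Put $\varsigma=\sigma/\sqrt J$, and let $\Xi_1,\dots,\Xi_J$ be independent standard Gaussian matrices. Set

$$S_0=S,\qquad S_i=S_{i-1}+\varsigma\Xi_i,\qquad Y=S_J,\qquad\mathsf A_J=Z,\qquad\Xi_{J+1}=0.$$

For $i=J-1,\dots,0$ in turn, define

$$B_i=\varsigma^{-1}\mathbb E[\Xi_{i+1}-\Xi_{i+2}\mid S_0,\dots,S_i,\mathsf A_{i+1},\dots,\mathsf A_J].$$

If $i\ge1$, let $\mathsf A_i$ list the top $2^i$ right singular vectors of $B_i$, each rounded to a fixed $m^{-1/2}$-net of the unit sphere of $\mathbb C^m$. Such a net exists with at most $e^h$ points, where $h=m\ln(9m)$. Let $\mathsf A=(\mathsf A_1,\dots,\mathsf A_J)$, and let $\mathcal N$ be the span of all listed vectors.

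By the Markov property and downward induction, $B_i$ and $\mathsf A_i$ are fixed functions of $(S_i,\mathsf A_{i+1},\dots,\mathsf A_J)$. So the law of $\mathsf A$ given $S_1$ does not depend on $S$. Thus $p(a\mid S)$ is a Gaussian convolution of a bounded nonnegative function, which gives the smoothness and positivity claim.

Differentiating the convolution gives $G=\varsigma^{-1}\mathbb E[\Xi_1\mid\mathsf A]$. The conditioning that defines $B_i$ determines all of $\mathsf A$. Telescoping $\Xi_1=\sum_{i=0}^{J-1}(\Xi_{i+1}-\Xi_{i+2})$ therefore gives

$$G=\sum_{i=0}^{J-1}\mathbb E[B_i\mid\mathsf A].$$

After the top $2^i$ singular directions of $B_i$ are removed, the remainder has norm at most $2^{-i/2}\|B_i\|_F$. Rounding adds at most $m^{-1/2}\|B_i\|_F$. Hence

$$\|B_i\Pi_{\mathcal N}^\perp\|\le2^{1-i/2}\|B_i\|_F,$$

which also holds trivially for $i=0$. Define

$$G'=\mathbb E[B_{J-1}\Pi_{\mathcal N}^\perp\mid\mathsf A],\qquad G''=\sum_{i\le J-2}\mathbb E[B_i\Pi_{\mathcal N}^\perp\mid\mathsf A].$$

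For the top level,

$$\mathbb E\|B_{J-1}\|_F^2\le2\varsigma^{-2}I(Z;\Xi_J\mid S_{J-1})\le2\varsigma^{-2}I(Z;Y).$$

Jensen's inequality now gives the bound on $G'$.

For $i\le J-2$, the messages $\mathsf A_{i+2},\dots,\mathsf A_J$ depend on $\Xi_{i+1}$ and $\Xi_{i+2}$ only through their sum. So $(\Xi_{i+1}-\Xi_{i+2})/\sqrt2$ remains standard Gaussian given these messages and $S_i$. Only the short message $\mathsf A_{i+1}$ can bias it, and

$$\|B_i\|_F^2\le4\varsigma^{-2}\ln\frac1{\mathbb P(\mathsf A_{i+1}\mid S_i,\mathsf A_{i+2},\dots,\mathsf A_J)}.$$

That message has at most $\exp(2^{i+1}h)$ values. The logarithm therefore exceeds $2^{i+1}h+t$ with probability at most $e^{-t}$, and its $L^m$ norm is at most $2^{i+1}h+m\le3\cdot2^ih$.

Each term of $G''$ thus has $L^{2m}$ norm at most $2\sqrt{12h}/\varsigma\le7\sqrt{Jh}/\sigma$. Summing over $i$ finishes the proof. ∎

### 7.2 Proof of Lemma 2

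We use the trace-exponential method of Ahlswede and Winter [23]. Normalize so that $\max_t\|G_t\|=1$, and put $F_t=G_tG_t^*$. In run $j$, let $\bar F_j$ be the average of the $F_t$, let $t_j$ be the selected index, and set $W_j=\bar F_j/4-F_{t_j}/2$. Then

$$\|W_j\|\le1,\qquad\mathbb EW_j=-\bar F_j/4,\qquad\mathbb EW_j^2=\tfrac14\mathbb EF_{t_j}^2-\tfrac3{16}\bar F_j^2\preceq\bar F_j/4.$$

Since $e^W\preceq I+W+W^2$ for Hermitian $W$ with $\|W\|\le1$, we get $\mathbb Ee^{W_j}\preceq I$. Independence and the Golden–Thompson inequality give $\mathbb E\operatorname{tr}\exp\sum_jW_j\le n$. Hence $\mathbb E\lambda_{\max}(\sum_jW_j)\le\ln n$.

On the nonzero space $\mathcal O^\perp$, the quadratic form of $\sum_jW_j$ equals that of $\sum_tF_t/(4b)$. The claim follows. ∎

### 7.3 Proof of Lemma 3

The fibre is isometric to $SU(n')$ with the Frobenius metric, where $n'\ge n/2$. Its Ricci curvature is $n'/2$ [24]. By the Bakry–Émery criterion [25], the heat semigroup $\mathsf P_t=e^{t\Delta}$ and the measure $\lambda$ satisfy

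$$\sup|\nabla\mathsf P_tf|\le e^{-n't/2}\sup|\nabla f|,\qquad\operatorname{Var}_\lambda f\le\frac2{n'}\lambda(|\nabla f|^2).\tag{10}$$

Condition on $\mathcal G$. By pairing with a unit vector, we may assume that $f$ is real-valued.

The semigroup averages left translates of $f$, while $\partial_D$ acts on the right. Hence $|\partial_D\mathsf P_tf|\le a\|D\|$. Also $|\nabla f|\le a$ and $\|D\|_F\le\sqrt n\|D\|$. Together with (10), this gives

$$|\partial_D\mathsf P_tf|\le a\|D\|\min\{1,\sqrt n\,e^{-n't/2}\}.$$

Integration by parts yields

$$\lambda(pf)-\lambda(f)=-\int_0^\infty\lambda(p\,\Delta\mathsf P_tf)\,dt=\int_0^\infty\lambda(p\,\partial_\Gamma\mathsf P_tf)\,dt.$$

The absolute value is at most $a\,\mathbb E[\|\Gamma\|\mid\mathcal G]\,(2+\ln n)/n'$. Take expectations, and use regularity and $\ln n\le\Lambda$. ∎

### 7.4 Proof of Lemma 4

Write $u_{\mathcal W}=(I-zU_{\mathcal W})^{-1}w$. Given $\mathcal G$, regard

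$$R=\big(I-z(U_{\mathcal W}+\Pi_{\rm o}U\Pi_{\rm i})\big)^{-1},\qquad u'=Rw$$

as functions on the fibre of $\mathcal W$. The two summands $U_{\mathcal W}$ and $\Pi_{\rm o}U\Pi_{\rm i}$ act on orthogonal subspaces and have orthogonal ranges, so their sum is a contraction. Therefore

$$\|R\|\le\Lambda,\qquad\partial_DR=zR\Pi_{\rm o}UD\Pi_{\rm i}R,\qquad\|\partial_DR\|\le\Lambda^2\|D\|.$$

*Means.* Multiplying $U$ on $\mathcal W^\perp$ by an $n'$th root of unity preserves $\lambda$. Averaging over these roots shows that $(U_{\mathcal W}+\Pi_{\rm o}U\Pi_{\rm i})^j$ has mean $U_{\mathcal W}^j$ for $j<n'$. The same argument applies to $U^j$. Summing the Neumann series,

$$|\lambda(u')-u_{\mathcal W}|+|\lambda(u)-u_{\mathcal W}|\le4\Lambda e^{-n/(2\Lambda)}.\tag{11}$$

In particular, $\mathbb Eu$ is exponentially close to $w$. Lemma 3 and (11) give

$$\mathbb E\big|\mathbb E[u\mid\mathcal G]-u_{\mathcal W}\big|\le C\Lambda^{-5}.$$

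From $zU_{\mathcal W}u_{\mathcal W}=u_{\mathcal W}-w$ we obtain the identity

$$z^2|\Pi_{\mathcal W}^\perp u_{\mathcal W}|^2=2\langle u_{\mathcal W},w\rangle-1-|u_{\mathcal W}|^2/L.\tag{12}$$

With $\mathcal W=\mathbb C^n$, it shows that $\mathbb E|u|^2$ is exponentially close to $L$. All the vectors involved have norm at most $\Lambda$. Consequently, every regular pair satisfies

$$\operatorname{mmse}(\mathcal G)=L-\mathbb E|u_{\mathcal W}|^2+O(\Lambda^{-4}).\tag{13}$$

Since $\mathbb E\langle u_{\mathcal W},w\rangle=1+O(\Lambda^{-5})$, taking expectations in (12) gives

$$z^2\,\mathbb E|\Pi_{\mathcal W}^\perp u_{\mathcal W}|^2=\operatorname{mmse}(\mathcal G)/L+O(\Lambda^{-4}).\tag{14}$$

*Variances.* Let $F$ be either $I$ or $\Pi_{\rm i}$. A real orthonormal basis $(D_l)$ of $\mathfrak{su}(\mathcal W^\perp)$ extends to a complex orthonormal basis of all $n\times n$ matrices. Hence

$$\sum_l|\partial_{D_l}(Fu')|^2\le z^2\|FR\Pi_{\rm o}\|_F^2\,|\Pi_{\rm i}u'|^2.$$

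The Poincaré inequality in (10) gives

$$\lambda(|Fu'|^2)\le|\lambda(Fu')|^2+\frac{4z^2}n\lambda\big(\|FR\Pi_{\rm o}\|_F^2|\Pi_{\rm i}u'|^2\big).$$

Both $|Fu'|^2$ and $n^{-1}\|FR\Pi_{\rm o}\|_F^2|\Pi_{\rm i}u'|^2$ have derivatives at most $4\Lambda^5\|D\|$. Lemma 3 and (11) transfer the inequality to the true law:

$$\mathbb E|Fu'|^2\le\mathbb E|Fu_{\mathcal W}|^2+\frac{4z^2}n\mathbb E\big[\|FR\Pi_{\rm o}\|_F^2|\Pi_{\rm i}u'|^2\big]+C\Lambda^{-2}.$$

The event on which (7) fails contributes at most $4\Lambda^4e^{-n/60}$, which is absorbed in the last term.

For $F=\Pi_{\rm i}$, the second bound in (7) gives

$$\mathbb E|\Pi_{\rm i}u'|^2\le2\,\mathbb E|\Pi_{\mathcal W}^\perp u_{\mathcal W}|^2+C\Lambda^{-2}.$$

For $F=I$, the first bound in (7) and (14) then give

$$\mathbb E|u'|^2-\mathbb E|u_{\mathcal W}|^2\le\frac{128}L\operatorname{mmse}(\mathcal G)+C\Lambda^{-2}.$$

Finally $u'=u_{\mathcal W'}$, so applying (13) to both regular pairs proves the lemma. ∎
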